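# Optimal Dimension-Free Sample Sizes for Fixed-Node Yau–Yau Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The improved Yau–Yau filter of Yau and Niu keeps weights on $n$ fixed nodes and alternates one precomputed matrix with a likelihood update. Its analysis suggests that about $\Delta t^{-2}$ nodes give global error $O(\Delta t)$. We determine how many are needed when the nodes, initial weights and matrix are chosen freely. We consider a unit time interval, sensors bounded independently of the dimension, mean-square error on smooth test functions, and no restarts.

If the weights and matrix are nonnegative, as log-domain computation requires, the optimal dimension-free sample size has exact order $\Delta t^{-3}$. Equivalently, the best worst-case error has order $n^{-1/3}$. The lower bound holds for a Brownian signal of dimension $1/\Delta t$, even with random nodes adapted to the sensor. If a noise-free coordinate is allowed, one fixed model of dimension $r+1$, $r>24$, already needs order $\Delta t^{-3+24/r}$ nodes. With signed weights and matrices, $O(\Delta t^{-2}\log^4(1/\Delta t))$ nodes suffice in every dimension, and the exponent $2$ is optimal uniformly in the dimension.

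## 1 Introduction

Nonlinear filtering asks for the conditional law of a hidden diffusion given noisy observations. Its unnormalized form solves the Duncan–Mortensen–Zakai (DMZ) equation [19], which generally has no finite-dimensional solution. Markov chain approximations [12] and quantization filters [14] replace the signal by a finite chain, with rates that deteriorate as the dimension grows. Kontoyiannis and Meyn [11] characterized the diffusions that admit finite hidden Markov approximations. Aznagulov [2] obtained sharp state counts for reversible chains that reproduce two relaxation modes.

The Yau–Yau method [18] moves the propagation step offline. Yau and Niu [17] implement it on $n$ low-discrepancy points, with a single matrix and a log-domain recursion. They state the global error bound $O(\Delta t+D^*(n)/\Delta t)$, where $D^*(n)$ is the star-discrepancy, and deduce the rule $n\sim\Delta t^{-2}(\log(1/\Delta t))^r$ in dimension $r$. Their constant involves the Hardy–Krause variation of the kernel, which depends on both $r$ and $\Delta t$. It therefore remains to decide which rule can hold uniformly in the dimension. A second question comes from two of their devices. The log-domain recursion takes logarithms of matrix entries, whereas the high-order kernels use negative coefficients. How much is lost by keeping the matrix nonnegative?

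In this work, we answer both questions for filters with fixed nodes and one matrix, on a unit time interval, with bounded smooth sensors and test functions:

1. **A dimension-free log-domain filter** has error $O(\Delta t)$ with $O(\Delta t^{-3})$ nodes.
2. **A matching lower bound** holds for every nonnegative filter, for a Brownian signal of dimension $1/\Delta t$.
3. **A fixed-dimension lower bound**, for signals with a noise-free coordinate, shows that dimension-dependent constants cannot lower the exponent $3$.
4. **A signed filter** attains the exponent $2$ up to logarithms, and no signed filter has a smaller dimension-free exponent.

The main result is the second. Several earlier ideas enter the proofs. Aldous and Shepp [1] showed that a Markov chain needs many states to keep time accurately, and our martingale step follows that idea; see [3] for recent bounds on clocks with several rhythms. It is also known that positivity can enlarge a linear realization [4], that signed realizations suffice for filtering [16], and that they give better clocks [10]. Our constructions use the Monte Carlo cost balance of Duffie and Glynn [7], a time discretization estimate of Picard's type [15], and the multilevel method of Heinrich and Giles [8, 9].

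The lower bounds of Creutzig et al. [6] for quadrature on path space concern sampling cost and allow multilevel savings. Here the nodes may be shared among trajectories in any way, and the matrix need not be stochastic. We show that the cost of keeping time and the cost of sampling nevertheless multiply. To our knowledge, this product bound and the resulting pair of optimal exponents are new.

## 2 Fixed-Node Yau–Yau Filters

### 2.1 Continuous-Time Filtering Model

Consider
$$
dX_t=f(X_t)\,dt+U(X_t)\,dV_t,\qquad dY_t=h(X_t)\,dt+dW_t,\qquad Y_0=0,\quad t\in[0,1].
$$
Here $X_0,V,W$ are independent, and $V,W$ are standard Brownian motions. The coefficients $f,U$ are Lipschitz, and $U$ may be singular, as in [17, §7]. Let $\mathcal L$ be the generator of $X$. For a scalar or vector $C^2$ function, put
$$
\|\phi\|_*=\sup_x\max\{|\phi(x)|,\ |\nabla\phi(x)U(x)|,\ |\mathcal L\phi(x)|\},
$$
with Euclidean and Frobenius norms.

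**Assumption 2.1 (Regularity Condition).** The sensor satisfies $\|h\|_*\le H$.

Let $\mathbb P$ be the law of the model. Under the reference measure $\mathbb Q$, the process $Y$ is a Brownian motion independent of $X$. Write
$$
\mathcal E(a)=\exp\Big(\int_0^1a\cdot dY-\tfrac12\int_0^1|a|^2dt\Big).
$$
The DMZ solution and the normalized filter are
$$
\sigma_t(\varphi)=\mathbb E_X\big[\varphi(X_t)\,\mathcal E(h(X)1_{[0,t]})\big],\qquad \hat\sigma_t=\sigma_t/\sigma_t(1).
$$

### 2.2 Offline-Online Scheme

Let $\Delta t=1/K$, $\tau_k=k\Delta t$ and $\Delta y_k=Y_{\tau_k}-Y_{\tau_{k-1}}$.

**Definition 2.2 (Fixed-node filter).**

- **Offline stage:** choose nodes $x_1,\dots,x_n$, a real row vector $w$, and a real $n\times n$ matrix $F$. Nodes may repeat. The choices may depend on the model and may be random, independently of $(X,Y)$.
- **Online stage:** set $\sigma^n_0=w$ and
$$
\sigma^n_k(j)=g_k(x_j)\sum_i\sigma^n_{k-1}(i)F_{ij},\qquad g_k(x)=e^{h(x)\cdot\Delta y_k-\frac12|h(x)|^2\Delta t}.
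$$
- **Estimation:** return $\sigma_k^n(\varphi)=\sum_j\sigma^n_k(j)\varphi(x_j)$, or $\hat\sigma^n_k=\sigma^n_k/\sigma_k^n(1)$.

The filter is *log-domain* if $w$ and $F$ are entrywise nonnegative. A *signed* filter has no sign restriction.

The algorithm of [17] without restarts has this form. With its first-order kernel, it is log-domain.

### 2.3 Error Metrics

For a class $\mathcal T$ of test functions, define
$$
e(\mathcal T)=\sup_{k\le K,\ \varphi\in\mathcal T}\|\sigma^n_k(\varphi)-\sigma_{\tau_k}(\varphi)\|_{L^2(\mathbb Q)},\qquad
\hat e(\mathcal T)=\sup_{k\le K,\ \varphi\in\mathcal T}\|\hat\sigma^n_k(\varphi)-\hat\sigma_{\tau_k}(\varphi)\|_{L^2(\mathbb P)}.
$$
Both norms include the offline randomness. We use two test classes:

- $\mathcal B$ consists of the scalar functions with $\|\varphi\|_*\le1$.
- $\mathcal T_q$ consists of the products of at most $q$ factors $\cos x^j$ or $\sin x^j$, where $x^j$ is the $j$th coordinate. It includes the constant $1$.

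## 3 Convergence Analysis of a Log-Domain Filter

For a signal path $X$, put
$$
\Xi_k(\varphi)=\varphi(X_{\tau_k})\prod_{l=1}^kg_l(X_{\tau_l}).
$$

**Theorem 3.1 (Time discretization error).** Under Assumption 2.1, for all $k\le K$ and $\varphi\in\mathcal B$,
$$
\|\mathbb E_X\Xi_k(\varphi)-\sigma_{\tau_k}(\varphi)\|_{L^2(\mathbb Q)}\le C\Delta t,
$$
where $C$ depends only on $H$.

The order is classical [15]. Appendix A.1 gives a short proof with a dimension-free constant.

The *path filter* of $X$ has nodes $X_{\tau_0},\dots,X_{\tau_K}$. It starts with unit weight on the first node, and its matrix moves each weight to the next node, the last being absorbing. Its output is $\Xi_k(\varphi)$. Any linear combination of filters is again a filter, with a block-diagonal matrix.

**Theorem 3.2 (Global convergence).** Under Assumption 2.1, the average of $N$ independent path filters is a log-domain filter with $N(K+1)$ nodes, and
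$$
e(\mathcal B)+\hat e(\mathcal B)\le C(\Delta t+N^{-1/2}),
$$
where $C$ depends only on $H$.

The proof is in Appendix A.2. Taking $N=K^2$ gives error $O(\Delta t)$ with $O(\Delta t^{-3})$ nodes. This construction never reuses a node, so one might expect a large saving from merging paths. The next section excludes such a saving.

## 4 Lower Bounds for Log-Domain Filters

### 4.1 Test Models and Node Counts

In the model $\mathcal M_r$, the signal is $X_t=X_0+V_t\in\mathbb R^r$. The coordinates of $X_0$ are independent, with density $\pi^{-1}\cos^2x$ on $[-\pi/2,3\pi/2]$. The sensor is
$$
h(x)=r^{-1/2}(\cos x^1,\sin x^1,\dots,\cos x^r,\sin x^r).
$$
Thus $|h|\equiv1$ and $\|h\|_*=1$. Also $\mathcal T_8\subset32\,\mathcal B$.

**Theorem 4.1 (High-dimensional lower bound).** There is an absolute constant $c>0$ with the following property. Consider a log-domain filter for $\mathcal M_r$ and a number $0<\varepsilon\le c\,r^{-1/2}$. Suppose that either

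- **(a)** $e(\mathcal T_4)\le\varepsilon$, or
- **(b)** $\hat e(\mathcal T_4)\le\varepsilon$, and almost surely $\frac12\le wF^k\mathbf 1\le2$ for all $k\le K$.

Then
$$
n\ge c\,(\varepsilon+\Delta t+1/r)^{-3}.
$$

In particular, for $r=1/\Delta t$, error $O(\Delta t)$ requires order $\Delta t^{-3}$ nodes. Every test function here depends on at most four coordinates. The mass condition in (b) is a stability condition, and it holds whenever $w$ and $F$ are stochastic. The proof is in Appendix A.4.

Let $\mathcal M_r^0$ be $\mathcal M_r$ with the additional, unobserved coordinate $X^0_t=t$.

**Theorem 4.2 (Fixed-dimension lower bound).** For each $r>24$ there is $c_r>0$ such that every log-domain filter for $\mathcal M_r^0$ satisfies
$$
n\ge c_r\,(e(\mathcal B)+\Delta t)^{-3+24/r}.
$$

The proof is in Appendix A.5. Hence, when singular noise is allowed, no rule $n=C\Delta t^{-\alpha}$ with $\alpha<3$ gives $e(\mathcal B)=O(\Delta t)$ for all models, even if the constants depend on the model.

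### 4.2 Counting Nodes

Both theorems follow from a statement about one deterministic nonnegative matrix. For an index path $\gamma=(i_0,\dots,i_k)$, put $|\gamma|=k$ and
$$
\omega(\gamma)=w_{i_0}F_{i_0i_1}\cdots F_{i_{k-1}i_k}.
$$
Regard $\mu_k=wF^k$ as a measure on the nodes.

Let $p$ be a positive multiple of $4$ with $s=p\Delta t\le1/12$. Let $\theta$ be a real function, let $|h|\equiv1$, and let $\rho>0$. Set
$$
\vartheta_k=(\theta-e^{-2\tau_k})^2,\qquad \bar h(\gamma)=\frac1p\sum_{l=1}^ph(x_{i_l}),\qquad\bar\mu=\frac1p\sum_{k\le5p}\mu_k.
$$
Define four nonnegative quantities:
$$
\begin{aligned}
\Lambda_0&=\frac1p\sum_{13p/4\le k<15p/4}\mu_k(1),\\
\Lambda_1&=\frac1p\sum_{k\le11p}\mu_k(\vartheta_k),\\
\Lambda_2&=\frac1p\sum_{p\le|\gamma|\le5p}\omega(\gamma)\big(1-h(x_{i_{|\gamma|}})\cdot\bar h(\gamma)\big),\\
\Lambda_3&=(\bar\mu\otimes\bar\mu)\{(x,x'):|h(x)-h(x')|\le40\rho\}.
\end{aligned}
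$$
They measure, in order, the available mass, the error of $\theta$ as a clock, the displacement along paths, and the clustering of endpoints.

**Proposition 4.3 (Node count).** There is an absolute constant $c_0>0$ such that, if
$$
\Lambda_0\ge\tfrac14,\qquad\max(\Lambda_1,\Delta t)\le\eta\le c_0s^4,\qquad\max(\Lambda_2,s)\le\rho^2,
$$
then
$$
n\ge\frac{c_0s^4}{\eta\,\Lambda_3}.
$$

The proof is in Appendix A.3.

**Remark 4.4 (Origin of the exponent).** In high dimension, an average over coordinates reveals the time. A filter of error $\varepsilon$ must reproduce this clock, which forces a typical path through order $1/\varepsilon$ distinct nodes. Two paths that share a node end close together, and accuracy permits this only with probability $O(\varepsilon^2)$. The two factors give $\varepsilon^{-3}$.

## 5 Signed Filters

With negative entries, a short list of nodes can be traversed at an accurate speed.

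**Lemma 5.1 (Coarse path filter).** Suppose Assumption 2.1 holds, $K\ge2$, and $1\le L\le K$ is an integer. From a path $X$ one can construct a signed filter with at most $CL\log^2K$ nodes whose output $P_k^L(\varphi)$ satisfies
$$
\mathbb E_X\|P_k^L(\varphi)-\Xi_k(\varphi)\|_{L^2(\mathbb Q)}^2\le C/L\qquad(k\le K,\ \varphi\in\mathcal B).
$$
The constant depends only on $H$.

**Theorem 5.2 (Signed upper bound).** Under Assumption 2.1, for $K\ge2$ there is a signed filter with
$$
n\le C\Delta t^{-2}\log^4(1/\Delta t),\qquad e(\mathcal B)\le C\Delta t,
$$
where $C$ depends only on $H$.

**Theorem 5.3 (Signed lower bound).** If $\binom r4\ge2n$, every signed $n$-node filter for $\mathcal M_r$ has $e(\mathcal T_8)\ge n^{-1/2}/32$.

The proofs are in Appendices A.6–A.8. Theorems 4.2 and 5.2 separate the two kinds of filter on a single fixed model.

## 6 Optimal Error Rates

For each model, take the infimum of $e(\mathcal B)$ over all time steps and all log-domain filters with at most $n$ nodes. Let $E^+(n)$ be the supremum of this quantity over all models, in all dimensions, with $\|h\|_*\le3$. Define $E^\pm(n)$ in the same way for signed filters.

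**Corollary 6.1 (Minimax error).** There are absolute constants $c,C>0$ such that, for $n\ge2$,
$$
cn^{-1/3}\le E^+(n)\le Cn^{-1/3},\qquad cn^{-1/2}\le E^\pm(n)\le Cn^{-1/2}\log^2n.
$$
Both lower bounds hold for Brownian signals of dimension $O(n^{1/3})$.

The proof is in Appendix A.9. The table summarizes the dimension-free orders.

| Filter | Nodes necessary for error $O(\Delta t)$ | Nodes sufficient |
|---|---|---|
| Log-domain | $\Delta t^{-3}$ | $\Delta t^{-3}$ |
| Signed | $\Delta t^{-2}$ | $\Delta t^{-2}\log^4(1/\Delta t)$ |

## 7 Conclusions

For fixed-node filters with bounded smooth sensors on a unit time interval, the exponent $2$ proposed in [17] is the optimal dimension-free exponent when signed entries are allowed. In the log domain the optimal exponent is $3$, and no choice of nodes or nonnegative matrix improves it.

The lower bounds concern the conditional law, tested on functions, and not its mean alone. They do not apply to restarts, which change the nodes online, so they do not cover the large-scale experiments of [17]. Three questions remain open here: the exponent in a fixed dimension with nondegenerate noise, the need for the mass condition in Theorem 4.1(b), and the logarithms in Theorem 5.2.

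## Appendix A. Proof of Theorems

### Notation

Constants $c,C$ may change from line to line. They depend only on $H$ in the upper bounds and are absolute in the lower bounds, except that they may depend on $r$ in A.5.

Let $\mathcal H$ be the space of square-integrable functions of $Y$ under $\mathbb Q$, with norm $\|\cdot\|$. Write $\mathbb E_Y$ for the corresponding expectation. For deterministic $a,a'\in L^2[0,1]$ and real $q$,
$$
\mathbb E_Y[\mathcal E(a)\mathcal E(a')]=e^{\langle a,a'\rangle},\qquad\mathbb E_Y\mathcal E(a)^q=e^{q(q-1)|a|_{L^2}^2/2}.\tag{A.1}
$$
Taylor's formula, for $|a|_{L^2},|a'|_{L^2}\le H$, and Itô's formula give respectively
$$
\|\mathcal E(a)-\mathcal E(a')\|\le C|a-a'|_{L^2},\qquad\mathbb E|\phi(X_t)-\phi(X_{t'})|^2\le4\|\phi\|_*^2|t-t'|.\tag{A.2}
$$
Iterating the online update gives
$$
\sigma^n_k(\varphi)=\sum_{|\gamma|=k}\omega(\gamma)\varphi(x_{i_k})\prod_{l=1}^kg_l(x_{i_l}),\qquad\mathbb E_Y\sigma^n_k(\varphi)=\mu_k(\varphi).\tag{A.3}
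$$

### A.1 Proof of Theorem 3.1

On $(\tau_{l-1},\tau_l]$, $l\le k$, put $b(t)=h(X_{\tau_l})$ and $d(t)=h(X_t)-b(t)$. Set both to zero after $\tau_k$. Primes refer to an independent copy of $X$. Let
$$
\alpha=\langle d,b'\rangle,\qquad\alpha'=\langle b,d'\rangle,\qquad\beta=\langle d,d'\rangle.
$$
By (A.1), the squared error equals
$$
\mathbb E\Big[\varphi(X_{\tau_k})\varphi(X'_{\tau_k})e^{\langle b,b'\rangle}\big(e^{\alpha+\alpha'+\beta}-e^\alpha-e^{\alpha'}+1\big)\Big].
$$
All variables are bounded, so the last factor is $\beta+O(\alpha^2+\alpha'^2+\beta^2)$.

**Remainder.** Let $\mathcal G_l$ be the signal filtration at time $\tau_l$. On the $l$th cell, Itô's formula gives $d=d_1+d_2$, where $|d_1|\le H\Delta t$, the term $d_2$ is $\mathcal G_l$-measurable, and
$$
\mathbb E[d_2\mid\mathcal G_{l-1}]=0,\qquad\mathbb E|d_2|^2\le H^2\Delta t.
$$
Given $X'$, the contributions of $d_2$ to $\alpha$ from different cells are orthogonal. Each has second moment $O(\Delta t^3)$. Hence $\mathbb E\alpha^2=\mathbb E\alpha'^2\le C\Delta t^2$. Also $\mathbb E\beta^2\le(\mathbb E|d|_{L^2}^2)^2\le C\Delta t^2$.

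**Main term.** Regard $\Xi=\Xi_k(\varphi)$ as a bounded $\mathcal H$-valued function of $X$. The term containing $\beta$ equals
$$
\int_0^1\|\mathbb E_X[\Xi\otimes d(t)]\|^2dt.
$$
Put $D_l=\mathbb E_X[\Xi\mid\mathcal G_l]-\mathbb E_X[\Xi\mid\mathcal G_{l-1}]$. On the $l$th cell, $\mathbb E_X[\Xi\otimes d_2]=\mathbb E_X[D_l\otimes d_2]$. The integral is therefore at most
$$
C\Delta t^2+C\Delta t^2\sum_l\mathbb E_X\|D_l\|^2\le C\Delta t^2,
$$
by orthogonality of martingale differences. ∎

### A.2 Proof of Theorem 3.2

Since $\mathbb E_X\|\Xi_k(\varphi)\|^2\le e^{H^2}$, independence and Theorem 3.1 give the bound on $e(\mathcal B)$.

Fix the nodes and write $D_h(\varphi)=\sigma_k^n(\varphi)-\sigma_{\tau_k}(\varphi)$. Nelson's theorem [13] states that the Ornstein–Uhlenbeck operator sending $\mathcal E(a)$ to $\mathcal E(a/\sqrt3)$ is a contraction from $L^2$ to $L^4$. The nodes do not depend on $h$, so
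$$
\|D_h(\varphi)\|_{L^4}\le\|D_{\sqrt3h}(\varphi)\|.
$$
Next,
$$
|\hat\sigma_k^n(\varphi)-\hat\sigma_{\tau_k}(\varphi)|\le\frac{|D_h(\varphi)|+|D_h(1)|}{\sigma_{\tau_k}(1)}.
$$
The observations up to $\tau_k$ have density $\sigma_{\tau_k}(1)$ with respect to $\mathbb Q$. Jensen's inequality and (A.1) give $\|1/\sigma_{\tau_k}(1)\|\le C$. By Cauchy–Schwarz, the squared $L^2(\mathbb P)$ error is thus at most
$$
C\big(\|D_{\sqrt3h}(\varphi)\|^2+\|D_{\sqrt3h}(1)\|^2\big).
$$
Average over the nodes and apply the first bound to the sensor $\sqrt3h$. ∎

### A.3 Proof of Proposition 4.3

Throughout, $c_0$ is taken sufficiently small.

**Step 1: Reduction to a time-homogeneous Markov chain.** Let $\chi$ be the column vector indicating the nodes with $e^{-8s}\le\theta(x_i)\le e^{-6s}$.

For $k$ in the sum defining $\Lambda_0$, the number $e^{-2\tau_k}$ lies in this interval, at distance at least $cs$ from its endpoints. For $k\le2p$ or $k>5p$, it lies outside, at distance at least $cs$. Chebyshev's inequality gives
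$$
Z:=\sum_{k\le5p}\mu_k(\chi)\ge p\Big(\frac14-\frac{C\eta}{s^2}\Big)\ge\frac p8,
$$
and
$$
\sum_{k\le2p}\mu_k(\chi)+\sum_{5p<k\le11p}\mu_k(\chi)\le\frac{Cp\eta}{s^2}.\tag{A.4}
$$
Put
$$
u=\sum_{k=0}^{5p}F^k\chi,\qquad v=\chi+Fu=u+F^{5p+1}\chi\ge u.
$$
Define a chain $(I_k)$ on $\{i:u_i>0\}$ with initial law $w_iu_i/Z$. From $i$, it stops with probability $\chi_i/v_i$ and moves to $j$ with probability $F_{ij}u_j/v_i$. Let $\zeta\le\infty$ be the index of its last state. Probabilities in the rest of this proof refer to this chain.

The weights $\nu(\gamma)=\omega(\gamma)\chi_{i_{|\gamma|}}/Z$ form a probability measure on paths with $|\gamma|\le5p$. If $\nu(\gamma)>0$, the complete trajectory equals $\gamma$ with probability
$$
\nu(\gamma)\prod_{l=0}^{|\gamma|}\frac{u_{i_l}}{v_{i_l}}\le\nu(\gamma)\le\frac8p\,\omega(\gamma).\tag{A.5}
$$
All other paths with $|\gamma|\le5p$ have probability zero.

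The $\nu$-mass of the paths that are at $i$ at step $l$ is at most $\mu_l(i)u_i/Z$. Use $1-\prod a_l\le\sum(1-a_l)$ for $a_l\in[0,1]$, together with $u(1-u/v)\le v-u$. This gives
$$
\Pr(\zeta>5p)\le\frac1Z\sum_{l\le5p}\mu_l(v-u)=\frac1Z\sum_{l=5p+1}^{10p+1}\mu_l(\chi).
$$
By (A.4) and (A.5), the event $G=\{2p<\zeta\le5p\}$ therefore satisfies
$$
\Pr(G^c)\le C\eta/s^2.\tag{A.6}
$$

**Step 2: A typical path visits many nodes.** Put $I_k=\dagger$ for $k>\zeta$, and let $\mathcal F_k$ be generated by $I_0,\dots,I_k$. Define
$$
A=\frac{e^{-2\zeta\Delta t}}{\theta(x_{I_\zeta})}
$$
on $\{\zeta<\infty\}$, and $A=0$ otherwise. The chain stops only where $\chi=1$, so $0\le A\le e^{8s}\le2$. On $G$ we have $(A-1)^2\le4\vartheta_\zeta(x_{I_\zeta})$. Hence (A.5) and (A.6) give
$$
\mathbb E(A-1)^2\le\Pr(G^c)+32\Lambda_1\le C\eta/s^2.
$$
Let $\psi(i)$ be the mean of $A$ for the chain started at $i$. By time homogeneity,
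$$
A_k:=\mathbb E[A\mid\mathcal F_k]=e^{-2\tau_k}\psi(I_k)\qquad\text{on }\{\zeta\ge k\}.
$$
Both $\mathbb E(A_k-1)^2$ and $\mathbb E\sum_k(A_{k+1}-A_k)^2$ are at most $C\eta/s^2$. Since $\eta\le c_0s^4$, with probability at least $0.8$ the event $G$ occurs and
$$
|A_p-1|\le\frac s4,\qquad|A_{2p}-1|\le\frac s4,\qquad\sum_k(A_{k+1}-A_k)^2\le\frac{C\eta}{s^2}.
$$
On this event,
$$
\psi(I_{2p})-\psi(I_p)=e^{4s}A_{2p}-e^{2s}A_p\ge s.
$$
Moreover, $|\psi(I_{k+1})-\psi(I_k)|\le C|A_{k+1}-A_k|+C\Delta t$ for $p\le k<2p$. As $\Delta t\le\eta$, it follows that
$$
\sum_{k=p}^{2p-1}\big(\psi(I_{k+1})-\psi(I_k)\big)^2\le C\eta/s^2.
$$

Consider the strict records of the sequence $\psi(I_p),\dots,\psi(I_{2p})$. They occur at distinct nodes. The increases of the running maximum sum to at least $s$, and each is at most the corresponding increment of the sequence. By Cauchy–Schwarz, the path visits at least
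$$
L=\lceil cs^4/\eta\rceil
$$
distinct nodes between steps $p$ and $2p$.

**Step 3: Each of these nodes locates the endpoint.** Let $B=h(x_{I_\zeta})$ on $\{\zeta<\infty\}$, and $B=0$ otherwise. Let $b(i)$ be its mean for the chain started at $i$. Then $B_k:=\mathbb E[B\mid\mathcal F_k]$ equals $b(I_k)$ on $\{\zeta\ge k\}$, and equals $B$ on $\{\zeta<k\}$.

The average $\bar h$ along the trajectory, set to zero if $\zeta<p$, is $\mathcal F_p$-measurable. On $G$ we have $|B-\bar h|^2\le2(1-B\cdot\bar h)$. Therefore
$$
\mathbb E|B-B_p|^2\le\mathbb E|B-\bar h|^2\le4\Pr(G^c)+16\Lambda_2\le17\rho^2.
$$
The last inequality uses $\Pr(G^c)\le Cc_0s^2$ and $s\le\rho^2$.

By Doob's inequality, $\sup_{k\ge p}|B_k-B_p|\le10\rho$ with probability at least $0.83$. Call a trajectory *good* if this event and the event of Step 2 both occur. A trajectory is good with probability at least $1/2$, and then
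$$
|b(I_k)-B|\le20\rho\qquad(p\le k\le2p).\tag{A.7}
$$

**Step 4: Collisions.** For a good trajectory, let $\mathcal V$ be the first $L$ distinct nodes among $I_p,\dots,I_{2p}$. Otherwise let $\mathcal V=\emptyset$. For an independent copy $\mathcal V'$,
$$
\mathbb E|\mathcal V\cap\mathcal V'|=\sum_{i=1}^n\Pr(i\in\mathcal V)^2\ge\frac{L^2}{4n}.
$$
If the two sets meet, (A.7) gives $|B-B'|\le40\rho$. By (A.5), the law of the endpoint restricted to $G$ is at most $8\bar\mu$. Thus
$$
\mathbb E|\mathcal V\cap\mathcal V'|\le64L\Lambda_3.
$$
Comparing the two bounds yields $n\ge L/(256\Lambda_3)$. ∎

### A.4 Proof of Theorem 4.1

Put $\eta_*=\varepsilon+\Delta t+1/r$. We may assume that $\eta_*$ is below any prescribed absolute constant, since otherwise $n\ge1$ suffices. Take
$$
\theta(x)=\frac2r\sum_{j=1}^r\cos2x^j,\qquad\rho=\frac1{40}.
$$

**Properties of the model.** We have $\mathbb E\theta(X_t)=e^{-2t}$. Independence of the coordinates gives $\|\vartheta_k(X_{\tau_k})\|_{L^2}\le C/r$. The function $\vartheta_k$ is a linear combination of elements of $\mathcal T_4$ whose absolute coefficients sum to at most $25$.

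For $s\le t\le5s$,
$$
0\le1-\frac1s\mathbb E_{\mathbb P}[h(X_t)\cdot Y_s]=1-\frac1s\int_0^se^{-(t-t')/2}dt'\le\frac{5s}2.\tag{A.8}
$$
Since $\mathbb E_Y[g_l(x)\Delta y_l]=h(x)\Delta t$, formula (A.3) gives
$$
\Lambda_2=\frac1p\sum_{k=p}^{5p}\mathbb E_Y\Big[\sigma^n_k(1)-\frac1s\,\sigma^n_k(h)\cdot Y_s\Big].\tag{A.9}
$$

Let $\phi_a$, $a\in\{1,\dots,2r\}^4$, be the ordered products of four factors $\cos x^j$ or $\sin x^j$. If $|h(x)-h(x')|\le1$, then $h(x)\cdot h(x')\ge1/2$. Hence
$$
\Lambda_3\le16\iint(h(x)\cdot h(x'))^4\,d\bar\mu\,d\bar\mu=\frac{16}{r^4}\sum_a\bar\mu(\phi_a)^2.\tag{A.10}
$$
Call $a$ *even* if every coordinate occurs an even number of times in $\phi_a$. There are at most $48r^2$ even indices. For any other index, at least two coordinates occur an odd number of times. The corresponding one-coordinate factors have mean zero, because the law of $X_t^j$ modulo $2\pi$ is invariant under a shift by $\pi$.

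We claim that, with respect to the offline randomness, $\Lambda_0\ge1/4$ has probability at least $1/2$, and
$$
\mathbb E\Lambda_1\le C\eta_*,\qquad\mathbb E\Lambda_2\le C\Big(s+\frac{\varepsilon\sqrt r+r^{-1/4}}{\sqrt s}\Big),\qquad\mathbb E\Lambda_3\le C\eta_*^2.\tag{A.11}
$$

**Case (a).** By (A.3), $\mu_k(\varphi)$ is within $\varepsilon$ of $\mathbb E\varphi(X_{\tau_k})$ in root mean square, for every $\varphi\in\mathcal T_4$. This proves the claims for $\Lambda_0$ and $\Lambda_1$ and, through (A.10), for $\Lambda_3$.

The vector $\sigma_k^n(h)-\sigma_{\tau_k}(h)$ has $L^2$ norm at most $\sqrt2\varepsilon$, and $\mathbb E_Y|Y_s|^2=2rs$. Thus (A.8) and (A.9) give
$$
\mathbb E\Lambda_2\le C\big(s+\varepsilon\sqrt{r/s}\big).\tag{A.12}
$$

**Case (b).** The mass condition gives $\Lambda_0\ge1/4$. Write $t=\tau_k$ and $\beta=\sigma^n_k(1)/\sigma_t(1)$. For each offline realization, Cauchy–Schwarz, Jensen's inequality and (A.1) give
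$$
\mathbb E_{\mathbb P}\beta^4=\mathbb E_Y[\sigma_k^n(1)^4\sigma_t(1)^{-3}]\le C.
$$
For any square-integrable function $\xi$ of the observations up to $t$,
$$
\mathbb E_Y[\sigma^n_k(\varphi)\xi]=\mathbb E_{\mathbb P}[\beta\hat\sigma_k^n(\varphi)\xi].\tag{A.13}
$$
Taking $\xi=1$ shows that the root mean square of $\mu_k(\varphi)$ is at most $C\|\hat\sigma^n_k(\varphi)\|_{L^2(\mathbb P)}$. With $\varphi=\vartheta_k$, this proves the bound on $\Lambda_1$.

Let $Y^j$ denote the two observation channels of coordinate $j$. The pairs $(X^j,Y^j)$ are independent under $\mathbb P$. Given $X^j$, the relative entropy of the law of $Y^j$ with respect to Wiener measure is at most $1/(2r)$. The same bound therefore holds for their mutual information. By Pinsker's inequality, a function $\phi$ of one coordinate with $|\phi|\le1$ and $\mathbb E\phi(X_t)=0$ satisfies
$$
\mathbb E_{\mathbb P}\hat\sigma_t(\phi)^2\le1/r.\tag{A.14}
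$$
By independence, $\|\hat\sigma_t(\phi_a)\|_{L^2(\mathbb P)}\le1/r$ unless $a$ is even. Now (A.10) gives the bound on $\Lambda_3$.

For $\Lambda_2$, write
$$
R=\hat\sigma_t(h)\cdot Y_s=r^{-1/2}\sum_jz_j\cdot Y^j_s,\qquad z_j=\hat\sigma_t(\cos x^j,\sin x^j).
$$
The summands are independent. By (A.14), $\mathbb E|z_j|^4\le\mathbb E|z_j|^2\le2/r$. Cauchy–Schwarz then gives $\operatorname{Var}R\le Cr^{-1/2}s$. The mean of $R$ is given by (A.8).

By (A.13) and Hölder's inequality, each summand of (A.9) has offline mean at most
$$
C\|1-R/s\|_{L^2(\mathbb P)}+\frac{C\varepsilon}s\|Y_s\|_{L^4(\mathbb P)}\le C\Big(s+\frac{r^{-1/4}+\varepsilon\sqrt r}{\sqrt s}\Big).
$$
This completes the proof of (A.11).

**Choice of parameters.** Fix a small absolute $\delta\le1/1600$. For $\Delta t\le\delta/8$, choose $p$ with $\delta/2\le s\le\delta$. Choosing first $\delta$, and then the bounds on $\varepsilon\sqrt r$ and $\eta_*$, we obtain $10\,\mathbb E\Lambda_2\le\rho^2$.

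By Markov's inequality, there is one offline realization at which $\Lambda_0\ge1/4$ and each of $\Lambda_1,\Lambda_2,\Lambda_3$ is at most ten times its mean. Proposition 4.3 with $\eta=C\eta_*$ gives $n\ge c\eta_*^{-3}$. ∎

### A.5 Proof of Theorem 4.2

Put $\varepsilon=e(\mathcal B)$, $\eta_*=\varepsilon+\Delta t$ and $\delta=\eta_*^{4/r}$. Again we may assume that $\eta_*$ is small. Choose $p$ with $\delta/2\le s\le\delta$.

Let $\theta$ be a smooth, compactly supported function of $x^0$ that equals $e^{-2x^0}$ on $[0,1]$. Then $\|\vartheta_k\|_*\le C$ and $\vartheta_k(X_{\tau_k})=0$, so $\mathbb E\Lambda_1\le C\varepsilon$.

The estimate for $\Lambda_0$ and the bound (A.12) use only the tests $1,\cos x^j,\sin x^j$, which lie in $\mathcal B$. They remain valid, and $\mathbb E\Lambda_2\le C\delta$. Take $\rho^2=C'\delta$ with $C'$ large enough that $\rho^2\ge\max(s,10\,\mathbb E\Lambda_2)$.

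If $|h(x)-h(x')|\le40\rho$, the coordinates $1,\dots,r$ of $x$ and $x'$ differ by at most $C\sqrt\delta$ modulo $2\pi$. Use a grid on the torus to choose smooth periodic cutoffs $0\le\phi_a\le1$ with the following properties:

- Their supports have diameter $O(\sqrt\delta)$ and bounded overlap.
- Their derivatives of order at most two are $O(1/\delta)$.
- Every such pair $x,x'$ has $\phi_a(x)=\phi_a(x')=1$ for some $a$.

Then $\Lambda_3\le\sum_a\bar\mu(\phi_a)^2$. The signal density on the torus is bounded by $\pi^{-r}$, so
$$
\sum_a(\mathbb E\phi_a(X_t))^2\le C\delta^{r/2}.
$$
For every choice of signs, $c\delta\sum_a\pm\phi_a$ belongs to $\mathcal B$. Averaging over independent signs gives
$$
\sum_a\mathbb E\big(\mu_k(\phi_a)-\mathbb E\phi_a(X_{\tau_k})\big)^2\le C\varepsilon^2\delta^{-2}.
$$
Since $\delta^{r/2}=\eta_*^2$, we obtain $\mathbb E\Lambda_3\le C\eta_*^2\delta^{-2}$.

Select a realization as in A.4 and take $\eta=C\eta_*$. The condition $\eta\le c_0s^4$ holds for small $\eta_*$, because $\delta^4=\eta_*^{16/r}$. Proposition 4.3 yields
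$$
n\ge c\,\delta^6\eta_*^{-3}=c\,\eta_*^{-3+24/r}.\qquad∎
$$

### A.6 Proof of Lemma 5.1

**Construction.** Put $q=4\lceil\log_2K\rceil$ and $M=8q^2L+1$. Let $\kappa$ be the convolution of $1_{[-1/2,1/2]}$ with $q+1$ uniform probability densities on $[-1/(4q),1/(4q)]$. Then $\kappa$ is nonnegative and $C^q$, its support lies in $(-1,1)$, and
$$
\sum_{j\in\mathbb Z}\kappa(t-j)=1,\qquad|\kappa^{(i)}|\le(4q)^i\quad(i\le q).
$$
On the circle $\mathbb R/2\mathbb Z$, define
$$
\kappa_j(t)=\sum_{m\in\mathbb Z}\kappa(Lt-j+2Lm),\qquad z_j=X_{|j|/L},\qquad-L<j\le L.
$$
These functions sum to one, and each point lies in at most two supports. If $t\in[0,1]$ and $\kappa_j(t)\ne0$, then $j\ge0$ and $|t-j/L|<1/L$.

Take the grid $s_a=2a/M$, $0\le a<M$. Let $S$ be the matrix that sends the grid values of a trigonometric polynomial $u$ of degree less than $M/2$ to those of $u(\cdot+\Delta t)$. Since $M$ is odd, $S$ is real and orthogonal.

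The filter has one index $(a,j)$, with node $z_j$, for each pair with $\kappa_j(s_a)\ne0$. There are at most $2M$ such indices. Put unit initial weight on $(0,0)$, and set
$$
F_{(a,j),(a',j')}=S_{aa'}\,\kappa_{j'}(s_{a'}).
$$
The output at $k=0$ is exact. Fix $k\ge1$, $\varphi\in\mathcal B$ and the path $X$. Define $G_0=1$ and
$$
G_l(t)=\sum_j\kappa_j(t)g_l(z_j)\quad(1\le l<k),\qquad G_k(t)=\sum_j\kappa_j(t)g_k(z_j)\varphi(z_j).
$$
On the grid, set $\tilde u_k=G_k$ and $\tilde u_l=G_l\,S\tilde u_{l+1}$. By (A.3), $P^L_k(\varphi)=\tilde u_0(0)$. We compare this with the exact shift,
$$
u_k=G_k,\qquad u_l(t)=G_l(t)\,u_{l+1}(t+\Delta t).
$$

**Error of the exact shift.** Let $J_1,\dots,J_k$ be independent, with $\Pr(J_l=j)=\kappa_j(\tau_l)$. Then
$$
u_0(0)=\mathbb E_J\Big[\varphi(z_{J_k})\prod_{l=1}^kg_l(z_{J_l})\Big].
$$
Since $|J_l/L-\tau_l|\le1/L$, Jensen's inequality and (A.2) give
$$
\mathbb E_X\|u_0(0)-\Xi_k(\varphi)\|^2\le C/L.\tag{A.15}
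$$

**Smoothness in $t$.** For $l<k$, the function $R_l=G_l-1$ has mean zero and depends only on $\Delta y_l$. For $i\le q$,
$$
\|R_l^{(i)}(t)\|\le C\sqrt{\Delta t}\,(4qL)^i,\qquad\|G_k^{(i)}(t)\|\le C(4qL)^i.
$$
Expand $u_l$ into shifted products $G_k\prod_{m\in\mathcal A}R_m$, with $\mathcal A\subset\{l,\dots,k-1\}$. Terms with different sets $\mathcal A$ are orthogonal in $\mathcal H$, and so are their derivatives.

By Leibniz's rule and independence, the $q$th derivative of one term has norm at most
$$
C(C\sqrt{\Delta t})^{|\mathcal A|}\big(4qL(|\mathcal A|+1)\big)^q\le C(4q^2L)^q(C\sqrt{\Delta t})^{|\mathcal A|}.
$$
Here we used $y^q\le q^qe^y$. Sum the squares and use $(1+C\Delta t)^K\le C$ to obtain
$$
\sup_t\|u_l^{(q)}(t)\|\le C(4q^2L)^q.
$$

**Error of the discrete shift.** On the mode $e^{i\pi\xi t}$, the matrix $S$ is exact if $|\xi|<M/2$. Otherwise its error at each grid point is at most $2$. Bounding the Fourier coefficients by the $q$th derivative gives
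$$
\|(Su_l)(s_a)-u_l(s_a+\Delta t)\|\le C(4q^2L)^q\sum_{|\xi|>M/2}(\pi|\xi|)^{-q}\le CM2^{-q}.
$$
Use the norm $(\sum_a\|\cdot\|^2)^{1/2}$ on grid functions. The matrix $S$ is an isometry. On functions of the increments after step $l$, multiplication by $G_l$ has norm at most $e^{H^2\Delta t/2}$, by independence. Summing the errors of at most $K$ steps yields
$$
\|\tilde u_0(0)-u_0(0)\|\le CKM^{3/2}2^{-q}\le Cq^3K^{-3/2}\le CK^{-1/2}.
$$
Together with (A.15) and $L\le K$, this proves the lemma. ∎

### A.7 Proof of Theorem 5.2

Let $m=\lceil\log_2K\rceil$. For one path, let $P^{(\ell)}$ be the filter of Lemma 5.1 with $L=2^\ell$, for $0\le\ell<m$. Let $P^{(m)}$ be the path filter, and put $P^{(-1)}=0$.

The difference $P^{(\ell)}-P^{(\ell-1)}$ is a signed filter with at most $C2^\ell m^2$ nodes. Its output has mean square at most $C2^{-\ell}$.

At level $\ell$, average $N_\ell=\lceil mK^22^{-\ell}\rceil$ independent copies of this difference, and add the levels. The mean telescopes to $\mathbb E_X\Xi_k(\varphi)$. The variance and the number of nodes are at most, respectively,
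$$
\sum_{\ell=0}^m\frac{C2^{-\ell}}{N_\ell}\le CK^{-2},\qquad\sum_{\ell=0}^mCN_\ell2^\ell m^2\le CK^2m^4.
$$
Theorem 3.1 bounds the bias. ∎

### A.8 Proof of Theorem 5.3

We use a standard rank argument. Choose $2n$ distinct four-element sets $\mathcal A\subset\{1,\dots,r\}$, and put $\phi_{\mathcal A}=\prod_{j\in\mathcal A}\cos x^j$.

The matrix $\mathbb E[(\phi_{\mathcal A}\phi_{\mathcal A'})(X_1)]$ is diagonal, with diagonal entries at least $1/16$. The matrix $\mu_K(\phi_{\mathcal A}\phi_{\mathcal A'})$ has rank at most $n$. Their squared Frobenius distance is therefore at least $n/256$.

By (A.3), the mean of this squared distance is at most $4n^2e(\mathcal T_8)^2$. ∎

### A.9 Proof of Corollary 6.1

For the upper bounds, use Theorem 3.2 with $K=\lfloor(n/2)^{1/3}\rfloor$ and $N=K^2$, and Theorem 5.2 with $K$ of order $\sqrt n/\log^2n$. Bounded values of $n$ are covered by enlarging $C$.

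For the lower bounds, take $r=\lceil C_1n^{1/3}\rceil$ with $C_1$ a large absolute constant. Then $\binom r4\ge2n$, and Theorem 5.3 gives the signed bound. For log-domain filters, Theorem 4.1 gives
$$
e(\mathcal B)+\Delta t\ge cn^{-1/3}.\tag{A.16}
$$
Indeed, either $e(\mathcal T_4)\ge cr^{-1/2}$, or the theorem applies and its term $1/r$ can be absorbed.

To remove $\Delta t$, we use the fact that the filter sees only increments, as in Clark and Cameron [5]. Add one observation channel $Y^0$ with sensor $\cos2x^1$. The enlarged sensor has $\|h\|_*\le3$. Conditional expectation on the original channels removes $Y^0$ from both filters and does not increase $e$. So (A.16) still holds.

Let $\lambda(t)$ be $\frac12e^{-2t}$ minus its average on each time cell, and put $\xi=\int_0^1\lambda\,dY^0$. Under $\mathbb Q$, the variable $\xi$ is independent of the increments $\Delta y_k$. Hence
$$
\mathbb E_Y[\sigma^n_K(1)\xi]=0,\qquad\mathbb E_Y[\sigma_1(1)\xi]=\int_0^1\tfrac12e^{-2t}\lambda(t)\,dt=|\lambda|_{L^2}^2.
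$$
Cauchy–Schwarz gives $e(\mathcal B)\ge|\lambda|_{L^2}\ge c\Delta t$. Combining this with (A.16) completes the proof. ∎
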